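# Near-Optimal Private Prediction in Regression and Multiclass Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prediction rule is private if its answer at any single query point is differentially private in the training sample. The agnostic sample complexity of this task is known for binary VC classes, by arguments that count the labelings of a subsample. We determine it, up to logarithmic factors and as a function of the dimension, for problems in which that count is unavailable. Let $\alpha$ be the excess risk, $\varepsilon$ the privacy level, and $d$ the fat-shattering dimension of a bounded class at a scale of order $\alpha$. Then $\tilde O(d/(\alpha\varepsilon))$ examples suffice for the squared loss. For Lipschitz quasi-convex losses, $\tilde O(d/(\alpha\varepsilon)+\tau d/\alpha^2)$ examples suffice, where $\tau$ bounds the best risk in the class. The second bound also holds for partial concept classes and, with approximate privacy, for classification with any label set. Both bounds are optimal in the worst case over classes of dimension $d$. They follow from one construction: each example receives an exponentially distributed tolerance, and the tolerances are conditioned on the event that some hypothesis meets all of them.

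## 1. Introduction

Models trained on sensitive records are often available only through a query interface. In this situation it is natural to require differential privacy (Dwork et al., 2006) for each answer rather than for the whole model. The difference can be large. Thresholds on the line cannot be learned privately (Alon et al., 2019), whereas every VC class admits private prediction (Dwork and Feldman, 2018; Bassily et al., 2018).

For a binary class of VC dimension $d$, the main methods are the following.

1. Voting over disjoint subsamples uses $\tilde O(d/(\alpha\varepsilon))$ examples in the realizable case. In the agnostic case, averaging over such subsamples uses $\tilde O(d/(\alpha^3\varepsilon))$ (Dwork and Feldman, 2018).
2. Selection from a cover built on a subsample uses $\tilde O(d/(\alpha^2\varepsilon))$ examples. Combined with the relabeling method of Beimel et al. (2015), it uses $\tilde O(d^2/(\alpha\varepsilon)+d/\alpha^2)$ (Dagan and Feldman, 2020).
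3. A refined relabeling attains the near-optimal bound $\tilde O(d/(\alpha\varepsilon)+d/\alpha^2)$ (Li et al., 2025). This is the closest earlier work.

Long sequences of queries are a separate problem, studied for example by Naor et al. (2023) and Yan (2026).

The last two methods enumerate the labelings of a subsample and rely on Sauer's lemma. That lemma does not apply to a class of finite fat-shattering dimension, which may have infinitely many labelings of a single point. Learnable multiclass and partial concept classes need not even satisfy uniform convergence (Daniely and Shalev-Shwartz, 2014; Alon et al., 2021).

For general real-valued classes, the published method known to us is to average over subsamples and add noise. It gives $\tilde O(d/(\alpha^3\varepsilon))$ for convex Lipschitz losses and $\tilde O(d/(\alpha^{3/2}\varepsilon))$ for the squared loss. The lower bound on the cost of privacy is only $\Omega(d/(\alpha\varepsilon))$. We close these gaps.

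The first part of the paper is a reduction for an arbitrary bounded loss. It draws a random feasible set of constraints of the form "the loss on this example is at most $t$" and passes them to a rule for the realizable case. A subset of a feasible set is feasible, and this fact alone amplifies the privacy of that rule. Accuracy follows by differentiating the probability of feasibility. The reduction needs neither a prior on the class nor uniform convergence.

Some of its ingredients have precedents. Passing a realizable subsample to a realizable learner appears in David et al. (2016). Differentiating a partition function to control the size of a random feasible set is the occupancy method for the hard-core model (Davies et al., 2017).

The second part constructs the realizable rules and derives the sample sizes. We also show that private realizable learning of a classifier implies private agnostic learning, for every label set.

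Section 2 gives the definitions and the lower bounds. Section 3 presents the reduction. Sections 4 and 5 apply it to regression and classification. Section 6 states what remains open. All proofs are in the Appendix.

## 2. Privacy and Accuracy for Prediction Rules

### 2.1. Prediction rules

Let $S=(z_1,\dots,z_n)$, with $z_i=(x_i,y_i)\in\mathcal X\times\mathcal Y$, be an i.i.d. sample. Let $z^*=(x^*,y^*)$ be a further independent example. Predictions lie in a set $\mathcal V$, and the loss is $L:\mathcal V\times\mathcal Y\to[0,1]$.

The class $\mathcal H$ is a nonempty set of maps $h:\mathcal X\to\mathcal V\cup\{\star\}$. The symbol $\star$ means "undefined", and $L(\star,y)=1$. We write
$$F^*=\inf_{h\in\mathcal H}E\,L(h(x^*),y^*).$$

A prediction rule $A$ maps $(S,x)$ to a random element of $\mathcal V$. Its risk is $F(A)=E\,L(A(S,x^*),y^*)$, and its excess risk is $F(A)-F^*$.

We make the customary measurability assumptions. The letters $c,C$ denote positive universal constants, and $\alpha,\varepsilon\in(0,1]$ throughout.

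**Definition 1 (Private prediction; Dwork and Feldman, 2018).** The rule $A$ is $(\varepsilon,\delta)$-private if
$$P\{A(S,x)\in Q\}\le e^{\varepsilon}P\{A(S',x)\in Q\}+\delta$$
for every $x$, every set $Q$, and all $S,S'$ that differ in one example.

### 2.2. Feasible samples and base rules

A *marked example* is a triple $u=(x,y,t)$ with $t\in[0,1)$. A hypothesis $h$ *meets* $u$ if $L(h(x),y)\le t$. Given a slack $\eta\ge0$, a prediction $v$ *misses* $u$ if $L(v,y)>t+\eta$.

**Definition 2 (Feasibility).** A finite multiset $U$ of marked examples is feasible if some $h\in\mathcal H$ meets all its members.

For the zero-one loss the marks play no role, and feasible means realizable. We write $U+u$ and $U-u$ for inserting and deleting one copy of $u$. A *base rule* $B$ maps a feasible multiset $U$ and a point $x$ to a random prediction $B(U,x)$.

**Definition 3 (Leave-one-out bound).** The base rule $B$ has leave-one-out bound $(D,\beta,\eta)$ up to size $N$ if every feasible $U$ with $|U|\le N$ satisfies
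$$\sum_{u=(x,y,t)\in U}P\{B(U-u,x)\text{ misses }u\}\le D+\beta|U|.$$

**Definition 4 (Insertion bound).** The base rule $B$ has insertion bound $(\kappa,\delta_0)$, with $\kappa\ge1$, if
$$P\{B(U+u,x)\in Q\}\le\kappa\,P\{B(U,x)\in Q\}+\delta_0$$
for all $x$ and $Q$ whenever $U+u$ is feasible.

An insertion bound with constant $\kappa$ is a one-sided form of privacy at a constant level. Neither definition refers to a distribution or to the best risk in the class.

### 2.3. Lower bounds

Points $x_1,\dots,x_d$ are *DS-shattered* if $\mathcal H$ realizes on them a finite nonempty set of label vectors, none containing $\star$, with the following property. For each vector in the set and each $j$, another vector in the set differs from it exactly at coordinate $j$. The DS dimension is the largest such $d$ (Daniely and Shalev-Shwartz, 2014). For two labels it is the VC dimension.

The next theorem adapts the binary lower bounds of Dwork and Feldman (2018) and Dagan and Feldman (2020).

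**Theorem 2.1.** *Consider the zero-one loss, and suppose that $d\ge2$ points are DS-shattered. If an $(\varepsilon,\delta)$-private rule has risk at most $\alpha\le1/4$ for every distribution with $F^*=0$, then*
$$n\ge\frac{d-1}{16\,\alpha(\varepsilon+\delta)}.$$

There is also a classical bound that holds without privacy. Suppose that a binary class shatters $d\ge2$ points and that $\alpha\le c\tau$. Then excess risk $\alpha$ for all distributions with $F^*\le\tau$ requires $n\ge c\,\tau d/\alpha^2$ (Devroye et al., 1996, Theorem 14.5).

When $\alpha>c\tau$, this quantity is $O(d/\alpha)$. Hence, for $\delta\le\varepsilon$ and $\alpha\le1/4$, such a class always requires
$$n\ge c\left(\frac{d}{\alpha\varepsilon}+\frac{\tau d}{\alpha^2}\right).\tag{1}$$

## 3. Averaging over Random Tolerances

### 3.1. The prediction rule

Fix a base rule $B$ and a parameter $\Lambda\in(0,1/4]$.

**Algorithm 1 (the rule $A_\Lambda$).** The inputs are $S$ and $x$.

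1. Draw $\lambda$ uniformly from $(0,\Lambda)$.
2. Draw $T_1,\dots,T_n$ from the product of exponential distributions of rate $\lambda$, conditioned on the event
$$\Phi_S=\{\text{some }h\in\mathcal H\text{ has }L(h(x_i),y_i)\le T_i\text{ for all }i\}.$$
3. Form the feasible multiset $U=\{(x_i,y_i,T_i):T_i<1\}$.
4. Return $B(U,x)$.

A tolerance $T_i\ge1$ imposes no constraint. Thus $\Phi_S$ has probability at least $e^{-\lambda n}$, and the conditioning is well defined. The multiset $U$ is not released.

For a finite class, suppose that each tolerance vector were weighted by the number of hypotheses meeting it. This would be the auxiliary-variable representation (Edwards and Sokal, 1988) of the exponential mechanism (McSherry and Talwar, 2007). Algorithm 1 counts each feasible vector only once, so it needs no measure on $\mathcal H$.

### 3.2. Privacy and an oracle inequality

**Theorem 3.1.** *If $B$ has insertion bound $(\kappa,\delta_0)$, then $A_\Lambda$ is $((\kappa+1)\Lambda,\delta_0)$-private. If $B$ outputs a whole predictor and the insertion bound holds for that output, then the same guarantee holds for releasing the predictor.*

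To state the accuracy, let $\psi(s)=s(1+\log_+(1/s))$, which is increasing in $s>0$. Also define
$$\Gamma(A)=E\,\operatorname{Var}\{L(A(S,x^*),y^*)\mid S,z^*\}.$$
This is the variance of the loss caused by the rule's own randomness.

**Theorem 3.2.** *Let $B$ have leave-one-out bound $(D,\beta,\eta)$ up to size $N=n+1$, with $D>0$, and put*
$$R=\eta+2\beta+2\psi\!\left(\frac{D}{\Lambda N}\right).$$
*Then, for every distribution,*
$$F(A_\Lambda)\le F^*+2\Lambda\,\Gamma(A_\Lambda)+R.$$

The variance term resembles the one in second-order regret bounds (Cesa-Bianchi et al., 2007). It can always be bounded by the risk. For a curved loss it can be cancelled by averaging two independent runs, the usual use of convexity in fast-rate aggregation (Audibert, 2009).

**Theorem 3.3.** *Under the conditions of Theorem 3.2, the following hold.*

1. *For every loss, $F(A_\Lambda)-F^*\le4\Lambda F^*+2R$.*
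2. *Suppose that $\mathcal V=[0,1]$ and that each $L(\cdot,y)$ is $\rho$-Lipschitz and $\mu$-strongly convex. Let $\bar A_\Lambda$ be the average of two independent runs of $A_\Lambda$ on the same sample. If $\Lambda\le\mu/(8\rho^2)$, then $F(\bar A_\Lambda)-F^*\le R$.*

## 4. Regression

**Assumption 1.** We have $\mathcal V=[0,1]$ and $\mathcal H\subseteq[0,1]^{\mathcal X}$. Each $L(\cdot,y)$ is $\rho$-Lipschitz, with $\rho\ge1$, and its sublevel sets are intervals.

**Assumption 2.** For some $\mu>0$, each function $v\mapsto L(v,y)-\mu v^2/2$ is convex.

Assumption 1 covers the absolute, quantile and Huber losses, as well as their nonconvex truncations. The squared loss with labels in $[0,1]$ satisfies both assumptions with $\rho=\mu=2$. The class need not be convex or contain the regression function.

Recall that $\operatorname{fat}_\gamma(\mathcal H)$ is the largest $d$ for which there are points $x_j$ and levels $w_j$, $j\le d$, with the following property. For every $\sigma\in\{\pm1\}^d$, some $h\in\mathcal H$ has $\sigma_j(h(x_j)-w_j)\ge\gamma$ for all $j$.

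**Theorem 4.1.** *Let Assumption 1 hold, let $d=\max\{1,\operatorname{fat}_{\alpha/(96\rho)}(\mathcal H)\}$, and suppose that*
$$n\ge\frac{Cd}{\alpha\Lambda}\log^4\frac{e\,d\rho}{\alpha\Lambda}.$$

1. *Take $\Lambda=\min\{\varepsilon/6,\ \alpha/(8\tau)\}$, where $\tau\in[0,1]$. There is an $(\varepsilon,0)$-private rule with excess risk at most $\alpha$ for every distribution with $F^*\le\tau$.*
2. *Let Assumption 2 also hold, and take $\Lambda=\min\{\varepsilon/12,\ \mu/(8\rho^2)\}$. There is an $(\varepsilon,0)$-private rule with excess risk at most $\alpha$ for every distribution.*

The sample size is therefore
$$\tilde O\!\left(\frac d{\alpha\varepsilon}+\frac{\tau d}{\alpha^2}\right)\ \text{ for the absolute loss},\qquad \tilde O\!\left(\frac d{\alpha\varepsilon}\right)\ \text{ for the squared loss}.$$
Taking $\tau=1$ gives the fully agnostic case.

Both bounds are optimal up to logarithms for any class that takes all patterns of zeros and ones on $\Omega(d)$ points. For the absolute loss, replace a prediction $v$ by a Bernoulli$(v)$ label and apply (1). For the squared loss, round the prediction and apply Theorem 2.1, noting that a rounding error costs at least $1/4$.

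An example is the class of linear functions on $\mathbb R^d$ clipped to $[0,1]$, with no bound on the coefficients or the covariates. For $d\ge2$ it contains the thresholds on an infinite set, so no finite sample allows an accurate model to be released privately (Alon et al., 2019). Its private predictions nevertheless attain excess squared risk $\tilde O(d/(\varepsilon n))$.

## 5. Classification

Let $\mathcal V=\mathcal Y$, and let $L$ be the zero-one loss. Suppose that some base rule has leave-one-out bound $(d,0,0)$ at all sizes, with $d\ge1$. This rule need not be private.

The one-inclusion rule gives such a bound with $d$ at most the VC dimension for binary classes (Haussler et al., 1994) and for binary partial classes (Alon et al., 2021). For multiclass problems its bound is governed by the density of the one-inclusion hypergraph (Daniely and Shalev-Shwartz, 2014). That density is at most a constant times the DS dimension (Pabbaraju, 2026). We use these facts only to interpret $d$.

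**Theorem 5.1.** *Let $\tau\in[0,1]$. There is an $(\varepsilon,\delta)$-private rule with excess risk at most $\alpha$ for every distribution with $F^*\le\tau$, provided that*
$$n\ge C\left(\frac d{\alpha\varepsilon}+\frac{\tau d}{\alpha^2}\right)\log\frac e\alpha\,\log\frac{2M}{\alpha}.$$
*If $\mathcal Y$ is finite, one may take $\delta=0$ and $M=|\mathcal Y|$. For arbitrary $\mathcal Y$ and $\delta\in(0,1)$, one may take $M=1/\delta$.*

Suppose that $\delta\le\varepsilon$. By (1), the whole bound is optimal up to logarithms for every binary partial class of VC dimension at least two. By Theorem 2.1, the privacy term is optimal up to logarithms for every multiclass class of DS dimension at least two.

A positive $\delta$ is necessary for infinite label sets. To see this, consider the constant functions, and suppose that each label $y$ is predicted with probability at least $1/2$ from $n$ copies of $(x,y)$. With $\delta=0$, every label would then have probability at least $e^{-\varepsilon n}/2$ on one fixed sample, which is impossible.

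The reduction also applies when the whole classifier is released.

**Theorem 5.2.** *Suppose that a $(1,\delta)$-differentially private algorithm maps $m$ examples to a classifier. Suppose also that its expected error is at most $\alpha$ for every distribution realizable by $\mathcal H$. Then there is an $(\varepsilon,\delta)$-differentially private algorithm whose classifier has expected excess risk at most $10\alpha$ for every distribution, provided that*
$$n\ge Cm\left(\frac1{\alpha\varepsilon}+\frac1{\alpha^2}\right)\log\frac e\alpha .$$

For binary total classes, the transformation of Li et al. (2025) uses fewer examples. Theorem 5.2 also covers partial classes and infinite label sets.

## 6. Concluding Remarks

In the problems considered here, agnostic private prediction has the same worst-case privacy cost as realizable private prediction, namely $d/(\alpha\varepsilon)$ up to logarithms. For the squared loss this is the entire sample complexity.

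Several questions are not settled. Theorem 4.1 uses the fat-shattering dimension at one scale. It is optimal over classes with that dimension, but it does not give the exact rate for a particular class whose dimension grows polynomially as the scale decreases. In multiclass classification, we do not know whether the term $\tau d/\alpha^2$ can use the smaller Natarajan dimension, as the leading term does without privacy (Cohen et al., 2025). Finally, our guarantees are in expectation, the logarithmic factors are not optimized, and we make no claim of computational efficiency.

## Appendix A. Lemmas and Proofs

The first three lemmas construct base rules. They use subsample-and-aggregate (Nissim et al., 2007), the exponential mechanism, and the halving algorithm (Littlestone, 1988). The last two lemmas analyze Algorithm 1. Throughout, $r$ is a positive multiple of four.

**Lemma 1.** *Let $W$ be a base rule with leave-one-out bound $(d,0,\eta)$ up to size $N$. Let $G$ be a random function of $r$ votes with the following properties.*

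* *(a) If two vote vectors $\mathbf v,\mathbf v'$ differ in one entry, then $P\{G(\mathbf v')\in Q\}\le4P\{G(\mathbf v)\in Q\}+\delta_0$.*
* *(b) If at most $r/4$ votes miss a marked example, then $G$ misses it with probability at most $\beta$.*

*Then some base rule has insertion bound $(4,\delta_0)$ and leave-one-out bound $(4rd,\beta,\eta)$ up to size $N$.*

**Proof.** Assign the members of $U$ independently and uniformly to blocks $U_1,\dots,U_r$. Let
$$B(U,x)=G\big(W(U_1,x),\dots,W(U_r,x)\big),$$
using independent runs of $W$. An insertion changes only one block, so (a) gives the insertion bound.

Fix a feasible $U$ with $|U|\le N$. For $u=(x,y,t)\in U$, let $m(u,b)$ be the probability, given the assignment, that $W(U_b-u,x)$ misses $u$. Here $U_b-u=U_b$ if $u$ is in another block.

The quantity $m(u,b)$ does not depend on the block of $u$. Each block is feasible, and therefore
$$\frac1r\,E\sum_{u\in U}m(u,b)=E\sum_{u\in U_b}m(u,b)\le d.$$
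Summing over $b$, the expected number of missing votes over all $u$ is at most $r^2d$. By Markov's inequality,
$$\sum_{u\in U}P\{\text{more than }r/4\text{ votes miss }u\}\le4rd.$$
Property (b) completes the proof. ∎

**Lemma 2.** *A function $G$ as in Lemma 1 exists in each of the following cases.*

1. *The loss is zero-one and $\mathcal Y$ is finite, with $\delta_0=0$ and $\beta=|\mathcal Y|2^{-r/2}$.*
2. *The loss is zero-one and $\mathcal Y$ is arbitrary, with $\delta_0=2^{-r/2}$ and $\beta=2^{1-r/4}$.*
3. *Assumption 1 holds and all votes lie in a finite set $\mathcal G\subset[0,1]$, with $\delta_0=0$ and $\beta=|\mathcal G|2^{-r/4}$.*

**Proof.** In each case $G$ chooses $v$ with probability proportional to a weight. Let $n_v$ be the number of votes for $v$.

*Case 1.* Use the weight $2^{n_v}$. Changing one vote changes each weight, and hence their sum, by a factor of at most two. This gives (a). If the true label has at least $3r/4$ votes, every other label has at most $r/4$. This gives (b).

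*Case 2.* Use the weight $2^{n_v}-1$, and add $2^{r/2}$ to the weight of one fixed default label. Let $w,w'$ be the weight measures before and after a vote is changed. Only one count increases, so
$$w'(Q)\le2w(Q)+1.$$
The same inequality in the other direction, applied without the default weight, gives
$$w(\mathcal Y)-2^{r/2}\le2\big(w'(\mathcal Y)-2^{r/2}\big)+1.$$
Hence $w(\mathcal Y)\le2w'(\mathcal Y)$. Since $w'(\mathcal Y)\ge2^{r/2}$, property (a) follows.

If the true label has at least $3r/4$ votes, the total weight is at least $2^{3r/4}$. The map $k\mapsto2^k-1$ is superadditive, so the other labels have total weight at most $2^{r/4}+2^{r/2}$. This gives (b).

*Case 3.* For votes $v_1,\dots,v_r$ and $v\in\mathcal G$, use the weight $2^{k(v)}$, where
$$k(v)=\min\big(\#\{b:v_b\le v\},\ \#\{b:v_b\ge v\}\big).$$
Changing one vote changes $k(v)$ by at most one, which gives (a).

The predictions that do not miss a given marked example form an interval. If that interval contains at least $3r/4$ votes, every $v$ outside it has $k(v)\le r/4$. A median vote has $k(v)\ge r/2$. This gives (b). ∎

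Let $\mathcal N(\gamma,N)$ be the largest supremum-norm covering number of $\mathcal H$ at radius $\gamma$ on a set of at most $N$ points. By Alon et al. (1997), for $0<\gamma<1$,
$$\log_2\mathcal N(\gamma,N)\le C\max\{1,\operatorname{fat}_{\gamma/4}(\mathcal H)\}\log^2(eN/\gamma).\tag{2}$$

**Lemma 3.** *Under Assumption 1, some base rule with values in $\mathcal G=\{0,\gamma,2\gamma,\dots\}\cap[0,1]$ has leave-one-out bound $(\log_2\mathcal N(\gamma,N),\,0,\,2\rho\gamma)$ up to size $N$.*

**Proof.** Put $\eta=2\rho\gamma$. For each finite $X_0\subseteq\mathcal X$, fix a smallest $\gamma$-cover of $\mathcal H$ on $X_0$ and round its values to $\mathcal G$. Call the resulting $2\gamma$-cover $\mathcal F(X_0)$.

Given $(U,x)$, the rule proceeds as follows.

1. Let $X_0$ consist of $x$ and the instances in $U$.
2. Choose $j$ uniformly from $\{0,\dots,|U|\}$, and choose $j$ members of $U$ uniformly without replacement.
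3. Keep the functions in $\mathcal F(X_0)$ that miss none of these members.
4. Return the lower median of their values at $x$.

By feasibility and the Lipschitz condition, at least one function is kept.

Now fix a feasible $U$ with $|U|\le N$. All its leave-one-out problems have the same set $X_0$. Process $U$ in a uniformly random order. At each step, predict the lower median of the surviving functions, and then delete those that miss the current member.

Each member $u$ has a uniformly random position. Given that position, its predecessors form a uniformly random subset of $U-u$. The expected number of misses in this process is therefore exactly the sum in Definition 3.

If the median misses $u$, the interval of acceptable values lies strictly on one side of the median. At least half of the functions are then deleted. One function always survives, so there are at most $\log_2|\mathcal F(X_0)|$ misses. ∎

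For $\lambda\in(0,1]$ and $t\in[0,1)$, define
$$\nu(dt)=\lambda e^{-\lambda t}\,dt,\qquad g(t)=\frac1\lambda+1-t.$$
Note that $1\le g(t)\le2/\lambda$.

**Lemma 4.** *Let $\ell$ be a random variable with values in $[0,1]$. If $0\le f(t)\le P(\ell\le t)$ for all $t\in[0,1)$, then*
$$\frac{\int gf\,d\nu}{e^{-\lambda}+\int f\,d\nu}\le1-E\ell+2\lambda\operatorname{Var}\ell .$$

**Proof.** For $s\in[0,1]$, direct integration gives
$$\int_s^1d\nu=e^{-\lambda s}-e^{-\lambda},\qquad\int_s^1g\,d\nu=(1-s)e^{-\lambda s}.$$
Put $m(\theta)=E(\ell e^{-\theta\ell})/E(e^{-\theta\ell})$ and $a=1-m(\lambda)$. Since $g\ge1\ge a$, we have
$$\begin{aligned}
\int(g-a)f\,d\nu&\le\int(g(t)-a)\,P(\ell\le t)\,\nu(dt)\\
&=E\big[(1-\ell)e^{-\lambda\ell}\big]-a\big(Ee^{-\lambda\ell}-e^{-\lambda}\big)=a\,e^{-\lambda}.
\end{aligned}$$
Thus the ratio in the statement is at most $1-m(\lambda)$.

The derivative $-m'(\theta)$ is the variance of $\ell$ under the law tilted by $e^{-\theta\ell}$. The density of that law with respect to the original one is at most $e^\theta$. Hence $-m'(\theta)\le e^\theta\operatorname{Var}\ell$. Integrating over $\theta\in[0,\lambda]$ gives
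$$m(\lambda)\ge E\ell-(e^\lambda-1)\operatorname{Var}\ell\ge E\ell-2\lambda\operatorname{Var}\ell.\qquad∎$$

**Lemma 5.** *Let $B$ and $R$ be as in Theorem 3.2. Fix any sample $S$ of size $N$, and let $S^{-i}$ omit its $i$-th example. Put $L_i=L(A_\Lambda(S^{-i},x_i),y_i)$. Then, for every $h\in\mathcal H$,*
$$\frac1N\sum_{i=1}^N\big(EL_i-2\Lambda\operatorname{Var}L_i\big)\le\frac1N\sum_{i=1}^NL(h(x_i),y_i)+R,$$
*where the moments refer to the randomness of the rule.*

**Proof.** Fix $\lambda\in(0,\Lambda]$, and let $T_1,\dots,T_N$ be independent exponential variables of rate $\lambda$. Write
$$\pi=P(\Phi_S),\qquad\pi_i=P(\Phi_{S^{-i}}),\qquad I=\{i:T_i<1\}.$$
Let $U$ consist of the marked examples $u_i=(x_i,y_i,T_i)$ with $i\in I$. We will use two facts: $\Phi_S\subseteq\Phi_{S^{-i}}$, and these two events coincide on $\{T_i\ge1\}$.

*Step 1: differentiating the probability of feasibility.* We have
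$$\pi(\lambda)=\sum_{J\subseteq[N]}e^{-\lambda(N-|J|)}\int_{[0,1)^J}\mathbf 1\big\{\{(x_j,y_j,t_j)\}_{j\in J}\text{ is feasible}\big\}\prod_{j\in J}\lambda e^{-\lambda t_j}\,dt_j.$$
The indicator does not depend on $\lambda$. The product of the other factors has logarithmic derivative $-N+\sum_{j\in J}g(t_j)$. Therefore
$$N+\frac{\pi'}{\pi}=E\Big[\sum_{i\in I}g(T_i)\,\Big|\,\Phi_S\Big].\tag{3}$$

On $\Phi_S$ and for $i\in I$, let $b_i$ be the probability, given $T$, that $B(U-u_i,x_i)$ misses $u_i$. We split each summand in (3) according to $1=b_i+(1-b_i)$.

*Step 2: the missed examples.* Since $\pi\le\pi_i$,
$$P(i\in I\mid\Phi_S)=1-e^{-\lambda}\pi_i/\pi\le1-e^{-\lambda}\le\lambda.$$
Hence $E(|I|\mid\Phi_S)\le\lambda N$. The leave-one-out bound and $b_i\le1$ give
$$\sum_{i\in I}b_i\le\min(|I|,D)+\beta|I|.$$
Using $g\le2/\lambda$, we obtain
$$E\Big[\sum_{i\in I}g(T_i)b_i\,\Big|\,\Phi_S\Big]\le2\min(N,D/\lambda)+2\beta N.\tag{4}$$

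*Step 3: the other examples.* Run steps 2–4 of Algorithm 1 on $(S^{-i},x_i)$ with this value of $\lambda$. Let $U'$ be the resulting multiset and $v$ the prediction. For $t\in[0,1)$, define
$$f_i(t)=P\{U'+(x_i,y_i,t)\text{ is feasible and }v\text{ does not miss }(x_i,y_i,t)\}.$$
Then $f_i(t)\le P(\ell_i\le t)$, where $\ell_i=(L(v,y_i)-\eta)_+$.

Conditioning on $T_i$ and using $\Phi_S\subseteq\Phi_{S^{-i}}$ gives
$$E\big[\mathbf 1\{i\in I\}\,g(T_i)(1-b_i)\mid\Phi_S\big]=\frac{\pi_i}{\pi}\int gf_i\,d\nu.$$
Separating the cases $T_i\ge1$ and $T_i<1$ gives
$$\pi\ge\pi_i\Big(e^{-\lambda}+\int f_i\,d\nu\Big).$$

We can now apply Lemma 4. The map $s\mapsto(s-\eta)_+$ is 1-Lipschitz, so it does not increase variance. It follows that
$$E\big[\mathbf 1\{i\in I\}\,g(T_i)(1-b_i)\mid\Phi_S\big]\le1-E(L_i\mid\lambda)+\eta+2\Lambda\operatorname{Var}(L_i\mid\lambda).\tag{5}$$

*Step 4: integration.* Combining (3)–(5) yields
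$$\sum_{i=1}^N\big[E(L_i\mid\lambda)-2\Lambda\operatorname{Var}(L_i\mid\lambda)\big]\le-\frac{\pi'}{\pi}+N(\eta+2\beta)+2\min(N,D/\lambda).$$
We average this inequality over $\lambda\in(0,\Lambda)$. On the left, the mean conditional variance is at most $\operatorname{Var}L_i$.

On the right, $\pi(\lambda)\ge e^{-\lambda N}$ tends to $1$ as $\lambda\to0$. Considering the single hypothesis $h$ shows that
$$\pi(\Lambda)\ge\exp\Big(-\Lambda\sum_{i=1}^NL(h(x_i),y_i)\Big).$$
Hence the average of $-\pi'/\pi$, which equals $-\Lambda^{-1}\log\pi(\Lambda)$, is at most $\sum_iL(h(x_i),y_i)$. Finally,
$$\frac1\Lambda\int_0^\Lambda\min(N,D/\lambda)\,d\lambda\le\frac D\Lambda\Big(1+\log_+\frac{\Lambda N}D\Big)=N\psi\Big(\frac D{\Lambda N}\Big).$$
Dividing by $N$ proves the lemma. ∎

**Proof of Theorem 2.1.** Replacing one example changes the law of a prediction by at most $1-e^{-\varepsilon}+\delta\le\varepsilon+\delta$ in total variation.

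Choose a label vector $f$ uniformly from the set that witnesses the shattering. Put $p=4\alpha$. Give mass $p/(d-1)$ to each $(x_j,f_j)$ with $j<d$, and the remaining mass to $(x_d,f_d)$. This distribution has $F^*=0$.

Fix $j<d$, and replace every occurrence of $(x_j,f_j)$ in the sample by $(x_d,f_d)$. The new sample depends on $f$ only through its other coordinates. Given those coordinates, $f_j$ is uniform on at least two labels. On the new sample, the prediction at $x_j$ is therefore wrong with probability at least $1/2$.

The expected number of replacements is $np/(d-1)$. Averaging the risk over $f$ gives
$$\alpha\ge p\Big(\frac12-\frac{(\varepsilon+\delta)np}{d-1}\Big),$$
which rearranges to the claim. ∎

**Proof of Theorem 3.1.** Fix $\lambda$ and a set $Q$ of outputs. Let $\pi_S=P(\Phi_S)$, and let $p_S$ be the probability that the output lies in $Q$ on sample $S$.

Let $S'$ be $S$ with one example added, and let $T$ be the tolerance of that example. With probability $e^{-\lambda}$ we have $T\ge1$, and then neither the feasibility event nor $U$ changes. If $T<1$, feasibility for $S'$ implies feasibility for $S$, and $U$ gains one member. Consequently $e^{-\lambda}\pi_S\le\pi_{S'}\le\pi_S$, and
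$$e^{-\lambda}\pi_Sp_S\le\pi_{S'}p_{S'}\le\pi_S\big[e^{-\lambda}p_S+(1-e^{-\lambda})(\kappa p_S+\delta_0)\big].$$
It follows that
$$e^{-\lambda}p_S\le p_{S'}\le\big(1+\kappa(e^\lambda-1)\big)p_S+(e^\lambda-1)\delta_0\le e^{\kappa\lambda}p_S+\delta_0.$$
The last step uses Bernoulli's inequality and $\lambda\le1/4$.

Two samples $S',S''$ that differ in one example are obtained by additions to a common sample $S$. Thus
$$p_{S'}\le e^{(\kappa+1)\Lambda}p_{S''}+\delta_0.$$
The distribution of $\lambda$ does not depend on the sample, so we may average over it. The argument does not depend on the kind of object that $B$ outputs. ∎

**Proof of Theorem 3.2.** Apply Lemma 5 to an i.i.d. sample of size $n+1$ and take expectations. Each summand on the left has mean $F(A_\Lambda)-2\Lambda\Gamma(A_\Lambda)$. Then take the infimum over $h$. ∎

**Proof of Theorem 3.3.** The loss lies in $[0,1]$, so $\Gamma(A_\Lambda)\le F(A_\Lambda)$. Since $\Lambda\le1/4$, Theorem 3.2 gives
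$$F(A_\Lambda)\le\frac{F^*+R}{1-2\Lambda}\le(1+4\Lambda)(F^*+R)\le F^*+4\Lambda F^*+2R.$$

For the second claim, condition on $(S,z^*)$. Let $v,v'$ be the two independent predictions, each with variance $\sigma^2$. Strong convexity gives
$$L\Big(\frac{v+v'}2,y^*\Big)\le\frac{L(v,y^*)+L(v',y^*)}2-\frac\mu8(v-v')^2.$$
Hence $F(\bar A_\Lambda)\le F(A_\Lambda)-\mu E\sigma^2/4$. The Lipschitz condition gives $\Gamma(A_\Lambda)\le\rho^2E\sigma^2$. Since $2\Lambda\rho^2\le\mu/4$, the claim follows from Theorem 3.2. ∎

The remaining proofs use the elementary fact that
$$N\ge\frac{CD}{\alpha\Lambda}\log\frac e\alpha\quad\Longrightarrow\quad\psi\Big(\frac D{\Lambda N}\Big)\le\frac\alpha{24}.\tag{6}$$

**Proof of Theorem 4.1.** Take $\gamma=\alpha/(24\rho)$ in Lemma 3, and let $r=4\lceil\log_2(24|\mathcal G|/\alpha)\rceil$. Lemmas 1–3 and (2) give a base rule with insertion bound $(4,0)$. Its leave-one-out parameters satisfy
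$$\eta=\frac\alpha{12},\qquad\beta\le\frac\alpha{24},\qquad D=Cd\,\log\frac{e\rho}\alpha\,\log^2\frac{eN}\gamma.$$

The ratio $N/\log^2(eN/\gamma)$ is increasing in $N$. The assumed sample size therefore implies the condition in (6), and so $R\le\alpha/4$.

In case 1, Theorem 3.1 gives privacy level $5\Lambda\le\varepsilon$. Theorem 3.3 gives excess risk at most $4\Lambda\tau+2R\le\alpha$.

In case 2, use $\bar A_\Lambda$. Composition of the two runs gives privacy level $10\Lambda\le\varepsilon$. Theorem 3.3 gives excess risk at most $R\le\alpha$. ∎

**Proof of Theorem 5.1.** Put $r=4\lceil\log_2(48M/\alpha)\rceil$ and $\Lambda=\min\{\varepsilon/6,\alpha/(8\tau)\}$. Lemma 1 and the first two cases of Lemma 2 give a base rule with insertion bound $(4,\delta)$ and leave-one-out bound $(4rd,\alpha/24,0)$.

By (6), the assumed sample size gives $R\le\alpha/4$. Theorem 3.1 gives the privacy guarantee, and Theorem 3.3 gives excess risk at most $4\Lambda\tau+2R\le\alpha$. ∎

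**Proof of Theorem 5.2.** Define a base rule as follows. Discard the marks of $U$. If $|U|<2m$, pad it to length $2m$ with a fixed example. Draw $m$ entries with replacement and run the given algorithm.

*Insertion bound.* Consider the padded list for $U+u$, and let $U_0$ be that list with the entry $u$ removed. Sampling from the full list is equivalent to sampling from $U_0$ and then overwriting positions independently with $u$. Each position is overwritten with probability at most $1/(2m)$. The number $K$ of overwritten positions therefore satisfies
$$Ee^K\le e^{(e-1)/2}<2.5.$$

Let $p'$, $p_0$ and $p$ be the probabilities of a set of classifiers when sampling from the padded list for $U+u$, from $U_0$, and from the padded list for $U$, respectively. Group privacy gives
$$p'\le(Ee^K)\,p_0+\delta\,\frac{Ee^K-1}{e-1}\le2.5\,p_0+\delta.$$

If $|U|\ge2m$, then $p=p_0$. Otherwise, the padded list for $U$ is $U_0$ with one more padding entry. The sample avoids that entry with probability at least $1/2$, so $p\ge p_0/2$. The insertion bound is therefore $(5,\delta)$.

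*Leave-one-out bound.* If $|U|\le2m$, there are at most $2m$ misses. If $|U|>2m$, sampling from $U-u$ is sampling from $U$ conditioned on avoiding $u$, an event of probability at least $1/2$. The uniform distribution on $U$ is realizable, so the miss probabilities sum to at most $2\alpha|U|$. The leave-one-out bound is therefore $(2m,2\alpha,0)$.

Take $\Lambda=\min\{\varepsilon/6,\alpha/4\}$. Theorem 3.1 gives $(\varepsilon,\delta)$-privacy. By Theorem 3.3 and (6), the excess risk is at most $\alpha+8\alpha+\alpha/6\le10\alpha$. ∎
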